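# The deterministic complexity of split feasibility with exact and generalized projections in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many projections a deterministic method needs for the split feasibility problem when the matrix is known and has rank $d\ge2$, and both convex sets are given by an oracle. The oracle minimizes any convex function over either set, so it covers metric, oblique and Bregman projections as well as linear minimization. Suppose that some solution has norm at most $R$, and let $\kappa$ be the ratio of the largest to the smallest positive singular value. We prove that reaching residual $\varepsilon\le R$ takes $\Omega(d\ln(1+R/(\kappa d\varepsilon)))$ calls in the worst case, with no auxiliary dimensions. Conversely, $O(d\ln(1+R/(d\varepsilon)))$ metric projections suffice. For two convex sets in $\mathbb R^n$, $n\ge2$, the deterministic complexity is therefore $\Theta(n\ln(1+R/(n\varepsilon)))$, both for metric projections and for the general oracle. We also show that no deterministic method in this model converges superlinearly on every instance.

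**Keywords** Split feasibility problem · Oracle complexity · Bregman projection · Half-space relaxation · Log-concave measure

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Given closed convex sets $C\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and a nonzero matrix $A\in\mathbb R^{m\times n}$, the split feasibility problem (SFP) asks for a point of

$$\Gamma=\{x\in C\mid Ax\in Q\}.$$

We assume that $\Gamma$ contains a point of norm at most $R$, and we measure accuracy by

$$\operatorname{res}(x)=\max\{\operatorname{dist}(x,C),\ \operatorname{dist}(Ax,Q)/\|A\|\}.$$

The case $A=I$ is the problem of intersecting two convex sets.

Censor and Elfving [7] introduced the SFP and solved it with Bregman projections. Byrne [6] started from oblique projections and arrived at the CQ iteration

$$x_{t+1}=P_C\big(x_t-\alpha A^\top(I-P_Q)Ax_t\big).$$

For sublevel sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, Yang [22] replaced the two sets by the half-spaces

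$$C_t=\{x\mid c(x_t)+\langle\xi_t,x-x_t\rangle\le0\},\qquad Q_t=\{y\mid q(Ax_t)+\langle\zeta_t,y-Ax_t\rangle\le0\},\tag{1}$$

where $\xi_t\in\partial c(x_t)$ and $\zeta_t\in\partial q(Ax_t)$. López et al. [14] gave a stepsize that does not use $\|A\|$. Seeking more speed, Che, Zhuang, Wang and Chen [8] combined (1) with inertia, viscosity and a conjugate gradient direction. They proved convergence, without a rate.

This work raises two questions. How fast can any such scheme be, and can it share the finite or superlinear convergence of conjugate gradients? And how much depends on whether the projections are relaxed, exact, or taken in a geometry that the method adapts as it runs?

The known lower bounds answer neither question fully. For subgradient and separation oracles, Nemirovski and Yudin [17] showed that the complexity at high accuracy has order $n\ln(R/\varepsilon)$; see also [5]. Their adversary is free to return an uninformative half-space. A projection oracle has no such freedom, and one projection already finds a point of a single set.

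For projection and proximal oracles, the known bounds use a dimension that grows with the number $N$ of calls. Woodworth and Srebro [21] treat Euclidean proximal steps, and Arjevani and Shamir [2] treat local subproblems under a span restriction. Han et al. [10] find the exact minimax Douglas–Rachford residual $R/N$ for two affine subspaces in dimension about $2N$ or more. Affine examples give nothing beyond $N=2n+2$, because $n+1$ projections determine an affine set. In the other direction, cutting planes solve the two-set problem with $O(n\ln(nR/\varepsilon))$ linear minimizations over sets of radius $R$ [12].

We prove a lower bound that holds for every $N$ in a fixed dimension and for all these kinds of projection at once. A query may minimize any convex function over $C$ or over $Q$, and all other computation is free. Let $d=\operatorname{rank}A\ge2$, let $\sigma_1\ge\dots\ge\sigma_d$ be the positive singular values of $A$, and put $\kappa=\sigma_1/\sigma_d$. For deterministic methods we obtain the following worst-case results.

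1. The number of queries needed for residual $\varepsilon\le R$ lies between universal multiples of $d\ln(1+R/(\kappa d\varepsilon))$ and $d\ln(1+R/(d\varepsilon))$. The upper bound uses only metric projections.
2. These bounds match if $\kappa$ is bounded or if $\varepsilon\le R/(\kappa d)^2$. In those cases no adaptive choice of metrics or Bregman distances saves more than a constant factor.
3. Every method has a single instance on which its residual after $N$ queries is at least a constant times $(R/(\kappa d))e^{-O(N/d)}$ for all $N$.
4. If the solutions of norm at most $R$ contain a ball of radius $\rho\le R/(\kappa d)^2$, then using only the half-spaces (1) increases the cost of finding a solution by at most a factor $O(n/d)$.

The lower bound is the main contribution. Its adversary adds one vertex to a polytope per query. It keeps two conditioned Gaussian measures, one for future vertices and one for separating hyperplanes, and loses a constant fraction of each per query. The upper bound combines known tools and shows that the lower bound is sharp.

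Section 2 fixes the model and collects Gaussian estimates. Section 3 describes the adversary and proves the lower bounds. Section 4 gives the upper bound and two consequences.

## 2 Preliminaries

We write $\mathbb B_R$ for the closed ball of radius $R$ about the origin. An *instance* is a pair of compact convex sets $C,Q$ with $\Gamma\cap\mathbb B_R\ne\emptyset$.

**Definition 1** A *generalized projection query* consists of a choice $S\in\{C,Q\}$ and a lower semicontinuous convex function $\varphi$ with values in $(-\infty,+\infty]$. An *admissible answer* is a point $p$ and a closed half-space $H$ such that

$$p\in\arg\min_S\varphi,\qquad S\subset H,\qquad \varphi\ge\varphi(p)\ \text{ on }\operatorname{int}H.$$

An admissible answer exists because the convex set $\{\varphi<\varphi(p)\}$ is disjoint from $S$. Metric, oblique and Bregman projections are special cases. So is minimization over the intersection of $S$ with any known closed convex set. If $c$ and $q$ are the distance functions of the two sets, each half-space in (1) is obtained from one query.

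**Definition 2** A *deterministic method* knows $A$ and $R$, and chooses its queries and its output as arbitrary functions of the previous answers. Let $\mathcal N_{\rm gen}(\varepsilon)$ be the least $N\ge1$ such that some method with at most $N$ queries guarantees $\operatorname{res}\le\varepsilon$ for all instances and all admissible answers. Define $\mathcal N_{\rm met}(\varepsilon)$ in the same way for methods that only evaluate $P_C$ and $P_Q$.

A *domain* is a nonempty open convex set. Let $\gamma$ be the standard Gaussian measure. For a domain $X$, let $\gamma_X$ be $\gamma$ conditioned on $X$, with mean $\mu(X)\in X$ and covariance $\Sigma(X)$. Put

$$X^{\rm s}=(X-\mu(X))\cap(\mu(X)-X).$$

This domain is symmetric about the origin.

**Lemma 1** *The following statements hold.*

(i) ([19]) *Marginals of log-concave functions are log-concave.*

(ii) ([4]) *$\Sigma(X)\preceq I$ for every domain $X$.*

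(iii) ([15, Sect. 5]) *Let $f$ be a log-concave probability density on $\mathbb R^j$ with mean zero and identity covariance. Every half-space containing the origin has mass at least $1/e$. Moreover $f\ge2^{-8j}$ on $\mathbb B_{1/9}$, and $f\le1$ if $j=1$.*

(iv) ([20]) *The Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures.*

Part (iii) of the next lemma is a Gaussian form of an inequality of Milman and Pajor [16]. Its proof averages two independent samples, as in [11].

**Lemma 2** *Let $X\subset\mathbb R^k$ be a domain, $k\ge2$.*

(i) *If $X'\subset X$ is a domain and $\gamma(X')\ge e^{-t}\gamma(X)$, then $\|\mu(X')-\mu(X)\|^2\le2t$.*

(ii) *Let $H$ be a closed half-space containing $\mu(X)$. If $a^\top\Sigma(X)a\le\alpha^2$ and $0<\eta\le\alpha$, then*

$$\gamma_X\{u\in\operatorname{int}H\mid|\langle a,u-\mu(X)\rangle|<\eta\}\ge2^{-23}\eta/\alpha.$$

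(iii) $\gamma(X^{\rm s})\ge2^{-k}\gamma(X)$.

*Proof* (i) The function $\theta\mapsto\ln\int e^{\langle\theta,u-\mu(X)\rangle}d\gamma_X(u)$ and its gradient vanish at zero. Its Hessian is $\Sigma(X-\theta)\preceq I$, so the function is at most $\|\theta\|^2/2$. Jensen's inequality on $X'$ gives

$$\langle\theta,\mu(X')-\mu(X)\rangle\le t+\|\theta\|^2/2.$$

Take $\theta=\mu(X')-\mu(X)$.

(ii) Change variables so that $\gamma_X$ has mean zero and identity covariance. Then project onto a plane containing the normals of the slab and of $H$. The intersection of the slab with $\mathbb B_{1/9}$ contains an open rhombus centered at zero, with half-diagonals $1/9$ and $\eta/(9\alpha)$. The part of this rhombus in $H$ has area at least $\eta/(81\alpha)$. By Lemma 1, the projected density is at least $2^{-16}$ there.

(iii) Let $f$ be the density of $\gamma_X$. The function

$$\Phi(z)=\int\sqrt{f(z+u)f(z-u)}\,du$$

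is log-concave and at most one. Since $f$ is log-concave, the average $Z$ of two independent samples from $f$ has density

$$g(z)=2^k\int f(z+u)f(z-u)\,du\le2^kf(z)\Phi(z).$$

Jensen's inequality and the nonnegativity of relative entropy yield

$$\ln\Phi(\mu(X))\ge\mathbb E\ln\Phi(Z)\ge-k\ln2+\int g\ln(g/f)\ge-k\ln2.$$

Finally, $\Phi(\mu(X))=e^{-\|\mu(X)\|^2/2}\gamma(X^{\rm s})/\gamma(X)$. □

**Definition 3** A symmetric domain $K\subset\mathbb R^k$ is *wide* if $\gamma(\sqrt2K)\le e^{k/100}\gamma(K)$.

**Lemma 3** *Let $K,L$ be wide, and let $X\subset K$ and $Y\subset L$ be domains with $\gamma_K(X)\ge e^{-k/100}$ and $\gamma_L(Y)\ge e^{-k/100}$. Then there is a domain $X'\subset X$ with*

$$\gamma(X')=\tfrac12\gamma(X),\qquad\|\Sigma(Y)^{1/2}\mu(X')\|\ge\tfrac18.$$

*Proof* Since $\gamma(\sqrt2K)=2^{k/2}\int_Ke^{-\|u\|^2/2}d\gamma$, we have

$$\int e^{-\|u\|^2/2}d\gamma_X\le2^{-k/2}e^{k/50}.$$

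By Jensen's inequality, $\int\|u\|^2d\gamma_X\ge(\ln2-0.04)k$. As $\mu(K)=0$, Lemma 2(i) gives $\|\mu(X)\|^2\le0.02k$. Hence $\operatorname{tr}\Sigma(X)\ge5k/8$, and the same holds for $Y$.

The matrices $I-\Sigma(X)$ and $I-\Sigma(Y)$ are positive semidefinite, so their product has nonnegative trace. Therefore $\operatorname{tr}(\Sigma(X)\Sigma(Y))\ge k/4$. Thus, for some unit vector $b$, the variable $\xi(u)=\langle b,\Sigma(Y)^{1/2}u\rangle$ has variance at least $1/4$ under $\gamma_X$.

By Lemma 1 the density of $\xi$ is at most $2$, so its mean absolute deviation from the median is at least $1/8$. Cut $X$ at the median of $\xi$. The means of $\xi$ on the two open halves differ by at least $1/4$. Let $X'$ be a half on which this mean has absolute value at least $1/8$. □

## 3 Algorithm and lower bound

We first solve a game in $\mathbb R^k$. Round $t=1,2,\dots$ has three moves.

1. The opponent announces a sign $s_t\in\{+1,-1\}$.
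2. The player chooses a point $y_t\in\bigcap_{i<t}\operatorname{int}H_i$.
3. The opponent chooses a closed half-space $H_t$ containing $y_t$.

The first $T$ points have *margin* $\omega$ if some affine function $h$ with $\|\nabla h\|\le1$ satisfies $s_th(y_t)\ge\omega$ for all $t\le T$. The player wants bounded points with a large margin. In the application, $s_t$ names the queried set, $y_t$ is its new vertex, and $H_t$ certifies the answer.

For $k\ge10^4$ the player uses the following strategy, with

$$\eta=\tfrac1{400},\quad M=\lfloor k/2500\rfloor,\quad I_{+1}=(\eta,2\eta),\quad I_{-1}=(-2\eta,-\eta),\quad I_0=(-\eta/4,\eta/4).$$

**Algorithm 1. A Gaussian resisting strategy**

**Step 1.** Set $r=k^{-1/2}$, $z=v=0$ and $K=L=\mathbb R^k$.

**Step 2.** If $K$ or $L$ is not wide, go to Step 5. Otherwise set $X=K$, $Y=L$, $u_0=0$ and $v_0=v$.

**Step 3.** For $i=1,\dots,M$, do the following, where $s$ is the next announced sign if $i<M$, and $s=0$ if $i=M$.

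(a) Replace $X$ by the half $X'$ given by Lemma 3, and set $u_i=\mu(X)$.

(b) Replace $Y$ by $\{w\in Y\mid\langle v+w,u_i\rangle\in I_s\}$, and set $v_i=v+\mu(Y)$.

(c) If $i<M$, play $z+ru_i$, receive a half-space $H$, and replace $X$ by

$$\{u\in X\mid z+ru\in\operatorname{int}H,\ |\langle v_i,u-u_i\rangle|<\eta\}.$$

**Step 4.** Set $K=\{u\in X^{\rm s}\mid|\langle v_M,u\rangle|<\eta\}$ and $L=Y^{\rm s}$. Replace $z$ by $z+ru_M$ and $v$ by $v_M$.

**Step 5.** Replace $r,v,L$ by $r/\sqrt2,\sqrt2v,\sqrt2L$. With the new $v$, replace $K$ by $\{u\in\sqrt2K\mid|\langle v,u\rangle|<\eta\}$. Go to Step 2.

Here $z+rX$ holds the future points, and $r(v+Y)$ holds the candidates for $\nabla h$. The slab in (c) keeps $X$ almost orthogonal to the mean candidate, while (a) makes the candidates disagree about the next point. Either sign can then be imposed cheaply in (b).

We call one pass from Step 2 to Step 5 a *level*, and one execution of Step 3 a *stage*. At level $j=0,1,\dots$ we have $r^2=2^{-j}/k$. At the start of each level, $K$ and $L$ are symmetric domains and $|\langle v,u\rangle|<\eta$ on $K$.

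**Lemma 4** *Every stage is well defined. Throughout it, $\gamma_K(X)\ge e^{-k/100}$ and $\gamma_L(Y)\ge e^{-k/100}$. Moreover,*

$$\|u_i\|\le\sqrt{k/50},\qquad\|v_i-v\|\le\sqrt{k/50}.\tag{2}$$

*Step 4 multiplies $\gamma(K)\gamma(L)$ by at least $2e^{-2k}$.*

*Proof* We show by induction on $i$ that (b) retains a fraction at least $e^{-25}$ of $\gamma(Y)$, that (c) retains a fraction at least $2e^{-25}$ of $\gamma(X)$, and that at the start of the $i$th repetition

$$|\langle v_{i-1},u\rangle|<3\eta\quad(u\in X),\qquad|\langle v+w,u_{i-1}\rangle|<2\eta\quad(w\in Y).\tag{3}$$

Condition (3) holds for $i=1$. Assume it for $i$, along with the earlier measure bounds. Since $25M\le k/100$, Lemma 3 applies in (a). Between the definitions of $u_{i-1}$ and $u_i$, the set $X$ retains a fraction at least $e^{-25}$ of its measure. Lemma 2(i) gives $\|u_i-u_{i-1}\|\le\sqrt{50}$.

Consider $\langle v+w,u_i\rangle$ under $\gamma_Y$ just before (b). Its mean $\langle v_{i-1},u_i\rangle$ lies in $(-3\eta,3\eta)$. By (a), (3) and Lemma 1(ii), its standard deviation $\beta$ satisfies

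$$\tfrac18\le\beta\le2\eta+\sqrt{50}<8.$$

Every point of $I_s$ is within $5\eta<\beta/9$ of the mean. By Lemma 1(iii), the probability of $I_s$ is at least $2^{-8}\eta/(2\beta)>e^{-25}$. It follows that $\|v_i-v_{i-1}\|\le\sqrt{50}$.

Just before (c), the standard deviation of $\langle v_i,u\rangle$ under $\gamma_X$ is therefore at most $3\eta+\sqrt{50}<8$. By Lemma 2(ii), step (c) retains a fraction at least $2^{-23}\eta/8>2e^{-25}$. Since $\langle v_i,u_i\rangle\in I_s$, steps (b) and (c) give (3) for $i+1$.

This proves the measure bounds, and (2) follows from Lemma 2(i).

In Step 4, (3) gives $|\langle v_{M-1},u\rangle|<3\eta$ on $X^{\rm s}$. Hence $\langle v_M,u\rangle$ has standard deviation less than $8$ under $\gamma_{X^{\rm s}}$. By Lemma 2(ii) and (iii), the product $\gamma(K)\gamma(L)$ is multiplied by at least $4^{-k}e^{-k/50-25}\ge2e^{-2k}$. □

**Lemma 5** *If $b$ stages have been completed before level $j$, then $j\le401b$.*

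*Proof* In Step 5, the new $v$ satisfies $|\langle v,u\rangle|<2\eta$ on $\sqrt2K$. Under $\gamma_{\sqrt2K}$, the variable $\langle v,u\rangle$ is either zero or has a symmetric log-concave density. So the new slab retains at least half of the measure.

Also $K\subset\sqrt2K$ and $L\subset\sqrt2L$. Thus Step 5 always multiplies $\gamma(K)\gamma(L)$ by at least $1/2$. If one of the two sets is not wide, the factor is at least $e^{k/100}/2\ge e^{k/200}$.

The product starts at one and never exceeds one. Together with Lemma 4, this gives $e^{-2kb}e^{k(j-b)/200}\le1$, which is the claim. □

In particular, Algorithm 1 always reaches another stage. Put $c_0=2\cdot10^6$ and

$$\omega(\ell,T)=\frac{e^{-c_0T/\ell}}{800\,\ell}.$$

We make no attempt to optimize the constants.

**Lemma 6** *For every integer $\ell\ge2$ there are $k\in\{2,\ell\}$ and a strategy in $\mathbb R^k$ such that $\|y_t\|\le1/2$ for all $t$ and, for every $T$, the first $T$ points have margin $\omega(\ell,T)$.*

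*Proof* We distinguish two cases.

*Case 1: $\ell\ge10^4$.* Take $k=\ell$ and use Algorithm 1. Steps 4 and 5 only shrink the regions for future points and for candidate gradients, because $\mu(X)+X^{\rm s}\subset X$ and $\mu(Y)+Y^{\rm s}\subset Y$. In particular, all moves are legal.

Step 5 leaves $z$ and $rv$ unchanged. By (2), all played points and all values of $rv$ have norm at most

$$\frac1{\sqrt{50}}\sum_{j\ge0}2^{-j/2}<\frac12.$$

Fix $T$, and imagine the stage containing round $T$ completed against arbitrary further moves. Let $z^*$ and $v^*$ be the values of $z$ and $rv$ after the following Step 4. Put $h(y)=\langle v^*,y-z^*\rangle$.

Let $y_t$, $t\le T$, be played in a stage with center $z$ and scale $r$. The vector $v^*$ belongs to the candidate regions of all stages so far. Hence (b) gives

$$s_t\langle v^*,y_t-z\rangle>\eta r^2.$$

By the choice of $I_0$, a change of center at scale $r'$ changes $\langle v^*,z\rangle$ by less than $\eta r'^2/4$. The squared scale halves at every level, so $|\langle v^*,z^*-z\rangle|\le\eta r^2/2$. Therefore $s_th(y_t)\ge\eta r^2/2$.

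Each stage plays $M-1\ge k/5000$ rounds. By Lemma 5, round $T$ occurs at a level $j\le401\cdot5000\,T/k$. Thus $\eta r^2/2\ge2^{-j}/(800k)\ge\omega(k,T)$.

*Case 2: $\ell<10^4$.* Take $k=2$. We maintain affine coordinates $(a,b)$, initially $(a,b)=4y$, with two properties. The open square $|a|,|b|<1$ lies in $\mathbb B_{1/2}$ and in all earlier half-planes. Each earlier point satisfies $s_ib\ge1+|a|$.

Given the sign $s$, play the origin of these coordinates. The opponent's half-plane contains an open quadrant. Choose $(a_0,b_0)\in\{\pm\frac12\}\times\{\pm\frac18\}$ in that quadrant. Let $\lambda$ be the affine function with $\lambda(0)=-s/8$ and $\lambda(a_0)=b_0$. Its slope has absolute value at most $1/2$. Define

$$a'=8(a-a_0),\qquad b'=64(b-\lambda(a)).$$

On the new square, $|a-a_0|<1/8$ and $|b-b_0|<1/8$. So it lies in the old square and in the chosen quadrant. The point just played has $sb'=8$ and $|a'|=4$. Each earlier point has $s_ib'\ge56+32|a|\ge1+|a'|$. Both properties are preserved.

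The linear part of each change of coordinates has norm at most $72$. After $T$ rounds, the normalized coordinate $b$ gives margin $72^{-T}/4\ge\omega(\ell,T)$. □

The next lemma turns a query into a move of the opponent.

**Lemma 7** *Let $E$ be a linear map on $\mathbb R^k$, let $\rho\ge0$, and write $S(P)=EP+\mathbb B_\rho$. Let $P\subset\mathbb R^k$ be a nonempty polytope, and let $(p,H)$ be an admissible answer to a query $\varphi$ for $S(P)$. There is a closed half-space $\tilde H\supset P$ such that this answer is admissible for $S(P^*)$ whenever $P^*$ is compact and convex and*

$$P\subset P^*\subset P\cup\operatorname{int}\tilde H.\tag{4}$$

*Proof* Define

$$W=\{y\mid\varphi(Ey+w)<\varphi(p)\text{ for some }w\in\mathbb B_\rho\},\qquad H'=\{y\mid Ey+\mathbb B_\rho\subset H\}.$$

The set $W$ is convex and disjoint from $P$. The set $H'$ contains $P$ and is either a closed half-space or all of $\mathbb R^k$.

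In the first case, $Ey+\mathbb B_\rho\subset\operatorname{int}H$ for $y\in\operatorname{int}H'$. So $\operatorname{int}H'$ misses $W$, and we take $\tilde H=H'$. In the second case, the separation theorem gives a closed half-space $\tilde H\supset P$ whose interior misses $W$.

In both cases (4) implies $P^*\subset H'$ and $P^*\cap W=\emptyset$. Hence $S(P^*)\subset H$, and $p$ minimizes $\varphi$ over $S(P^*)$. □

We can now prove the main lower bound.

**Theorem 1** *There are universal constants $c_1,c_2>0$ with the following property. Let $A$ have rank $d\ge2$, and let $N\ge1$. For every deterministic method making at most $N$ generalized projection queries, there are an instance and admissible answers for which the output $\hat x$ satisfies*

$$\operatorname{res}(\hat x)\ge\rho_N:=\frac{c_1R}{\kappa\min\{N,d\}}\,e^{-c_2N/d}.$$

*In this instance $C\subset\mathbb B_R$, and $\Gamma$ contains a ball of radius $\rho_N$.*

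*Proof* Set $c_2=3c_0$ and $c_1=1/(1600ec_2)$. Put $\ell=\min\{d,c_2N\}$, $T=N+2$, $\omega=\omega(\ell,T)$ and $\rho=\rho_N$. Since $c_0T/\ell\le1+c_2N/d$ and $\ell\le c_2\min\{N,d\}$, we have

$$R\omega\ge2\kappa\rho.\tag{5}$$

Take $k$ and the strategy from Lemma 6. Let the columns of $J\in\mathbb R^{n\times k}$ be the first $k$ right singular vectors of $A$, so that $\|Ax\|\ge\sigma_d\|J^\top x\|$ for all $x$. For $P\subset\mathbb R^k$ put

$$S_+(P)=RJP+\mathbb B_\rho,\qquad S_-(P)=RAJP+\mathbb B_{\rho\|A\|}.$$

We may assume that the method makes exactly $N$ queries. Start with empty polytopes $P_+$ and $P_-$. At query $t$, announce the sign $+1$ if the query concerns $C$, and $-1$ if it concerns $Q$. Replace $P_{s_t}$ by its convex hull with the player's point $y_t$. Give any admissible answer for $S_{s_t}(P_{s_t})$, and pass the half-space of Lemma 7 to the player as $H_t$. This is legal because $y_t\in P_{s_t}\subset H_t$.

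After the method returns $\hat x$, play two more rounds, with $s_{N+1}=+1$, $s_{N+2}=-1$ and arbitrary legal half-spaces. Let $h$ certify margin $\omega$ for all $T$ points, and put $\hat y=J^\top\hat x/R$. Choose

$$y^*=\begin{cases}y_{N+1},&h(\hat y)\le0,\\ y_{N+2},&h(\hat y)>0.\end{cases}$$

Define $P_\pm^*=\operatorname{conv}(P_\pm\cup\{y^*\})$, $C=S_+(P_+^*)$ and $Q=S_-(P_-^*)$.

Every point added after round $t$ lies in $\operatorname{int}H_t$. Hence (4) holds for each query, and all answers are admissible for the final sets. The ball of radius $\rho$ about $RJy^*$ lies in $\Gamma$. Also $C\subset\mathbb B_R$, because $\|y_t\|\le1/2$ and $\rho\le R/2$.

If $h(\hat y)\le0$, then $h\ge\omega$ on $P_+^*$. By (5),

$$\operatorname{dist}(\hat x,C)\ge R\omega-\rho\ge\rho.$$

If $h(\hat y)>0$, then $h\le-\omega$ on $P_-^*$. By (5),

$$\operatorname{dist}(A\hat x,Q)\ge\sigma_dR\omega-\rho\|A\|\ge\rho\|A\|.$$

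In both cases $\operatorname{res}(\hat x)\ge\rho$. □

We record the resulting bound on $N$. If $\rho_N\le\varepsilon$, then

$$\frac{c_1R}{\kappa d\varepsilon}\le\frac Nd\,e^{c_2N/d}\le e^{(c_2+1)N/d}-1.$$

Concavity gives $\ln(1+c_1t)\ge c_1\ln(1+t)$ for $t\ge0$. With $c_3=c_1/(c_2+1)$, it follows that

$$\rho_N\le\varepsilon\quad\Longrightarrow\quad N\ge c_3\,d\ln\Big(1+\frac R{\kappa d\varepsilon}\Big).\tag{6}$$

The strategy of Lemma 6 does not depend on $T$. This lets us build one instance that is hard at all times.

**Theorem 2** *Let $A$ have rank $d\ge2$. Suppose that a deterministic method produces a point $x_N$ after its $N$th generalized projection query, for every $N\ge1$. Then there are an instance and admissible answers such that*

$$\operatorname{res}(x_N)\ge\frac R{800\,\kappa d}\,e^{-6c_0N/d}\qquad\text{for all }N\ge1.$$

*Proof* Use the construction of Theorem 1 with $\ell=d$ and $\rho=0$, continued indefinitely, and make two changes.

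First, after $x_N$ is produced, process two further queries that ask for $P_Cx_N$ and $P_Q(Ax_N)$. Their answers are not shown to the method.

Second, follow each query round $t$ by a dummy round whose point is added to neither polytope. In that round, return the translate of $H_t$ whose boundary passes through the dummy point. All later points then lie in a fixed closed half-space contained in $\operatorname{int}H_t$.

Let $y^*$ be a cluster point of the played points. Let $P_\pm^*$ be the closed convex hull of $y^*$ and all points added with sign $\pm1$. The second change ensures (4) for every query, so all answers are admissible for the final sets. Moreover $RJy^*\in\Gamma\cap\mathbb B_R$.

The first change gives $P_Cx_N=RJy^+$ and $P_Q(Ax_N)=RAJy^-$. Here $y^\pm$ is a convex combination of points of sign $\pm1$ from the first $6N$ rounds. Therefore

$$2R\,\omega(d,6N)\le R\|y^+-y^-\|\le\operatorname{dist}(x_N,C)+\frac{\operatorname{dist}(Ax_N,Q)}{\sigma_d}\le2\kappa\operatorname{res}(x_N).$$

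This is the claimed bound. □

Since $\operatorname{dist}(x,\Gamma)\ge\operatorname{res}(x)$, Theorem 2 excludes both finite termination and superlinear convergence on this instance.

In Theorems 1 and 2, $d$ may be any integer between $2$ and the rank, with $\kappa=\sigma_1/\sigma_d$; the proofs are unchanged. The condition $d\ge2$ cannot be dropped, since four linear minimizations determine two intervals on a line. It also matters that both sets are unknown. If $Q$ is known, one query minimizes $\operatorname{dist}(Ax,Q)$ over $C$.

## 4 Complexity results

### 4.1 Metric projections

The next method applies the center of gravity rule [13, 18], with a Gaussian weight, to the primal-dual cuts of projective splitting [1, 9]. It is meant to bound the number of projections. Its Gaussian means require no queries, but we do not claim that they are cheap to compute. By scaling, assume $\|A\|=R=1$.

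**Algorithm 2. A Gaussian cutting plane method for $d\varepsilon\le1$**

**Step 1.** Set $\tau=d\varepsilon$, $B=A/\tau$, $W_0=\mathbb R^{n+m}$, $t=1$ and

$$G=\begin{pmatrix}I&B^\top\\B&-I\end{pmatrix}.$$

**Step 2.** Set $(x_t,v_t)=\mu(W_{t-1})/\sqrt d$, and compute

$$p_t=P_C(x_t-B^\top v_t),\qquad p_t'=P_Q(Ax_t+\tau v_t).$$

**Step 3.** If a convex combination of the vectors $Ap_i-p_i'$, $i\le t$, has norm at most $\varepsilon$, return the same combination of the $p_i$.

**Step 4.** Put $a_t=x_t-p_t$, $b_t=(Ax_t-p_t')/\tau$, $g_t=(a_t,b_t)$ and

$$W_t=\{w\in W_{t-1}\mid\langle Gg_t,w-\mu(W_{t-1})\rangle<0\}.$$

Increase $t$ by one and go to Step 2.

**Theorem 3** *Let $A$ have rank $d\ge2$, and let $0<\varepsilon\le R$. Then*

$$c_3\,d\ln\Big(1+\frac R{\kappa d\varepsilon}\Big)\le\mathcal N_{\rm gen}(\varepsilon)\le\mathcal N_{\rm met}(\varepsilon)\le21\,d\ln\Big(1+\frac R{d\varepsilon}\Big).$$

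*For $A=I$, both complexities have order $n\ln(1+R/(n\varepsilon))$. For general $A$, both have order $d\ln(R/\varepsilon)$ when $\varepsilon\le R/(\kappa d)^2$. All implied constants are universal.*

*Proof* The first inequality follows from Theorem 1 and (6), and the second from the definitions. For the third, assume $\|A\|=R=1$.

*Case 1: $d\varepsilon\ge1$.* Apply FISTA [3], started at zero, to minimize $\frac12\operatorname{dist}(Ax,Q)^2$ over $C$. After $t$ iterations, which use $2t$ projections, the objective is at most $2/(t+1)^2$. Taking $t=\lfloor2/\varepsilon\rfloor$ gives residual at most $\varepsilon$. The number of projections is at most $4/\varepsilon\le6d\ln(1+1/(d\varepsilon))$.

*Case 2: $d\varepsilon<1$.* Use Algorithm 2. By convexity, any point it returns has residual at most $\varepsilon$. The matrix $G$ is symmetric, and $G^2=\operatorname{diag}(I+B^\top B,\,I+BB^\top)$. Hence

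$$\|G^{-1}\|\le1,\qquad|\det G|\le(1+\tau^{-2})^d.\tag{7}$$

Also $Ap_t-p_t'=\tau(b_t-Ba_t)$. So $g_t\ne0$ whenever Step 4 is reached, and each $W_t$ is a domain.

Suppose that the test in Step 3 fails at iteration $T$. By separation, some unit vector $v^*$ satisfies

$$\langle v^*,Ba_t-b_t\rangle<-1/d\qquad(t\le T).$$

For $x^*\in\Gamma\cap\mathbb B_1$, the variational inequalities of the two projections read

$$\langle a_t-B^\top v_t,\ a_t+x^*-x_t\rangle\le0,\qquad\langle b_t+v_t,\ b_t+B(x^*-x_t)\rangle\le0.$$

Add the three inequalities and put $w^*=\sqrt d\,(x^*,v^*)$. This gives

$$\langle Gg_t,w^*-\mu(W_{t-1})\rangle<-\sqrt d\,\big(\|g_t\|^2+1/d\big)\le-2\|g_t\|.$$

Thus $W_T\supset w^*+G^{-1}Z$, where

$$Z=\{w\mid|\langle g_t,w\rangle|\le2\|g_t\|\text{ for all }t\le T\}.$$

Lemma 1(iv) gives $\gamma(Z)\ge0.95^T$. Translating a symmetric set by $w^*$ multiplies its Gaussian measure by at least $e^{-\|w^*\|^2/2}\ge e^{-d}$. On the other hand, each cut passes through the current mean. By Lemma 1(iii) and (7),

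$$(1-1/e)^T\ge\gamma(W_T)\ge e^{-d}(1+\tau^{-2})^{-d}\,0.95^T.$$

Therefore $T\le\frac52d(1+\ln(1+\tau^{-2}))$. The number of projections is at most

$$2+5d+10d\ln(1+1/\tau)\le21\,d\ln(1+1/\tau).$$

The last assertions follow because $\kappa=1$ for $A=I$, and because $\varepsilon\le R/(\kappa d)^2$ implies $R/(\kappa d\varepsilon)\ge\sqrt{R/\varepsilon}$. □

### 4.2 Half-space relaxation

We now compare the half-spaces (1) with generalized projections.

**Corollary 1** *Let $A$ have rank $d\ge2$, and let $0<\rho\le R/(\kappa d)^2$. Consider the instances for which $\Gamma\cap\mathbb B_R$ contains a ball of radius $\rho$. A point of $\Gamma$ can be found by evaluating (1) at no more than $3n\ln(R/\rho)$ points. Every deterministic method using generalized projections needs at least $\frac12c_3\,d\ln(R/\rho)$ queries in the worst case.*

*Proof* Run the classical center of gravity method from $\mathbb B_R$. If the current centroid $x_t$ is not a solution, then $C_t$ or $A^{-1}Q_t$ is a half-space that contains $\Gamma$ and excludes $x_t$. Cutting with it multiplies the volume by at most $1-1/e$. After $T$ cuts we have $(1-1/e)^T\ge(\rho/R)^n$, so $T+1\le3n\ln(R/\rho)$.

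Conversely, suppose that $N$ queries always suffice. Then $N\ge1$, since two instances in the class can have disjoint solution sets. If $\rho_N\ge\rho$, the instance of Theorem 1 belongs to the class and defeats the method. So $\rho_N<\rho$, and (6) gives the claim. □

When $d$ is proportional to $n$, the relaxation therefore costs only a constant factor in this regime. This is a statement about the best method for each oracle, and it does not give a rate for the particular iteration in [8].

### 4.3 Proximal splitting

The lower bound also applies to splitting methods with variable metrics or Bregman distances.

**Corollary 2** *Let $n\ge2$. Consider minimizing $f+g$ on $\mathbb R^n$, where $f,g$ are convex and some minimizer lies in $\mathbb B_R$. In each call, a deterministic method chooses a proper lower semicontinuous convex $\varphi$ with bounded sublevel sets. It receives a minimizer and the minimum value of $f+\varphi$ or of $g+\varphi$. Suppose that $N\ge1$ calls guarantee objective error at most $\varepsilon$.*

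(i) *If the guarantee holds for all $1$-Lipschitz $f,g$, then $N\ge c_3\,n\ln(1+R/(n\varepsilon))$.*

(ii) *If it holds for all $f,g$ with $1$-Lipschitz gradients, then $N\ge c_3\,n\ln(1+R/(n\sqrt{2\varepsilon}))$.*

*Proof* Let $\psi(t)=t$ in (i) and $\psi(t)=t^2/2$ in (ii). Given an instance with $A=I$, take $f=\psi(\operatorname{dist}(\cdot,C))$ and $g=\psi(\operatorname{dist}(\cdot,Q))$. The function

$$\tilde\varphi(p)=\min_x\{\psi(\|x-p\|)+\varphi(x)\}$$

is finite and convex. If $p$ minimizes it over $C$, then any $x$ attaining $\tilde\varphi(p)$ minimizes $f+\varphi$, with the same value. The same holds for $Q$ and $g$. So one generalized projection query simulates each call.

Since $\min(f+g)=0$ and $f+g\ge\psi(\operatorname{res})$, the claims follow from Theorem 1 and (6). □

## 5 Conclusions

We determined, up to universal constants, the number of projections that a deterministic method needs to intersect two convex sets, in every dimension $n\ge2$ and at every accuracy $\varepsilon\le R$. The order is the same for metric projections and for an oracle that minimizes arbitrary convex functions over either set. For the SFP with rank at least two, the bounds match when $\kappa$ is bounded or $\varepsilon\le R/(\kappa d)^2$.

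Our adversary builds the sets in response to the queries, so the proof does not cover randomized methods. Whether randomization can improve the order remains open.
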